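\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\E}{{\rm E}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Tail Dependence of Factor Models without Independent Noise:\\
What the CAPM Regression Alone Implies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Formulas for the tail dependence between a stock $X$ and the market $Y$ usually assume that the idiosyncratic noise is independent of the market. We keep only the regression $\E[X|Y]=\beta Y$, with $\beta>0$, which underlies the CAPM, and ask what follows from $\beta$ and the marginal laws. For arbitrary continuous margins with finite means and unbounded market losses, we prove that tail independence is possible if and only if an explicit family of inequalities between expected shortfalls holds. The same inequalities locate the smallest possible tail dependence within a factor of two. For comparable, balanced power-law tails of index $\alpha>1$, we characterize all the extreme-value dependence structures of the market and $d$ stocks that can occur with exactly the prescribed margins. This gives the exact range of the coefficient of tail dependence, which excludes zero. It also gives a sharp limit to diversification: joint crashes of more than $m$ stocks can be asymptotically negligible if and only if $\sum_i\lambda_i^{1/(\alpha-1)}\le m$, where $\lambda_i<1$ is the coefficient given by the formula for independent noise. Finally, for the general margins above, we find the exact range of the joint crash probability at any fixed level.
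\end{abstract}

\section*{Introduction}

Joint crashes are too rare for their probability to be read from the data, so it has to come in part from a model. Malevergne and Sornette \cite{MS} proposed to derive it from financial theory instead of choosing a copula. They considered the factor model $X=\beta Y+\epsilon$ with $\epsilon$ independent of $Y$. When the market has a power-law tail of index $\alpha$, they found the coefficient of tail dependence
\begin{equation}\label{ind}
\lambda^{\rm ind}=(\beta/l)^\alpha ,
\end{equation}
where $l\ge\beta$ is the limiting ratio of the extreme quantiles of $X$ and $Y$.

The theory, however, does not say that the noise is independent. The condition from which Ross \cite{Ross} obtains two-fund separation for all risk-averse investors, and with it the CAPM, is $\E[\epsilon|Y]=0$. It allows the variance, the skewness and the tails of the noise to change during a crash. Independence is thus itself a choice of dependence structure, made in the region where it is hardest to test. The empirical study in \cite{MS} checks only the absence of correlation, as its authors point out.

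We therefore ask the question that this programme leaves open. Given the betas and the marginal distributions, and nothing else, which extreme co-movements are unavoidable and which are possible? For continuous margins with finite means and unbounded market losses, we decide exactly when a stock can be tail independent of the market. For comparable, balanced power laws of index $\alpha>1$, we describe all the possible dependence structures, for any number of stocks.

Later work on the extremes of factor models treats many families of distributions, but keeps the noise independent of the factor or negligible in the tail \cite{VZ,KHG,KG,EOW,BB}. The risk bounds of \cite{BRVW} leave the dependence between the noises free, but prescribe the whole joint law of each stock with the factor. The closest results to ours compute $\E[X|Y>y]$ for large $y$ from a given tail dependence structure \cite{HJ,CEHZ}. In particular, the limit formula of \cite{CEHZ} gives the necessity of the left inequality in (\ref{main2}) below. To our knowledge, neither the converse problem nor the case of general margins has been treated. Mathematically, we study martingale couplings with given margins \cite{Strassen}, the subject of martingale optimal transport \cite{BHP,BJ}, from which we borrow the use of call and put functions. The additional difficulty is that a single coupling must have the required behavior at all high levels and must still reproduce the margins exactly.

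Section 1 defines the class of models and the measures of dependence. Section 2 presents the results, first for general margins and then for power laws. Section 3 compares them with the estimates of \cite{MS}, and section 4 concludes. The formal statements and the proofs are in the appendices.

\section{Admissible models and measures of extreme dependence}

\subsection{What is assumed about the stocks and the market?}

Let $Y$ be the loss of the market and $X_1,\dots,X_d$ the losses of the stocks, all centered. Crashes are thus in the upper tail. We fix their marginal laws and numbers $\beta_i>0$. A joint law is called {\it admissible} if it has these margins and
\begin{equation}\label{capm}
\E[X_i\,|\,Y]=\beta_iY,\qquad i=1,\dots,d.
\end{equation}
By Strassen's theorem, recalled in appendix \ref{tools}, an admissible law exists if and only if
\[
D_i(k):=\E(X_i-k)_+-\E(\beta_iY-k)_+\ \ge 0\qquad\mbox{for all $i$ and all real $k$}.
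\]
We assume throughout:
\begin{itemize}
\item[H0:] The margins have continuous distribution functions and zero means, $Y$ is unbounded above, and an admissible law exists.
\end{itemize}
Each $X_i$ is then unbounded above too. We drop the index $i$ when a single stock is considered.

\subsection{Tail dependence}

For a variable $X$ with survival function $\bar F_X=1-F_X$, the Value-at-Risk and the expected shortfall at level $u$ are
\[
q_X(u)=\inf\{x:\bar F_X(x)\le u\},\qquad S_X(u)=\frac1u\int_0^u q_X(v)\,dv .
\]
The variables $V=U_0=\bar F_Y(Y)$ and $U_i=\bar F_{X_i}(X_i)$ are uniform on $(0,1)$, and are small in a crash. For one stock we put
\[
C(u,s)=\Pr\{V<u,\ U<s\},\qquad \lambda(u)=C(u,u)/u .
\]
The coefficient of tail dependence is $\lambda=\lim_{u\to0}\lambda(u)$. Since this limit need not exist, we also use $\bar\lambda=\limsup_{u\to0}\lambda(u)$. Tail independence means $\bar\lambda=0$.

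The full extreme-value dependence structure is described by the stable tail dependence function
\[
\ell(x_0,\dots,x_d)=\lim_{u\to0}\frac1u\Pr\{U_i<ux_i\mbox{ for some }0\le i\le d\},\qquad x_i\ge0,
\]
when it exists. In the absence of (\ref{capm}), the possible limits are exactly the functions
\begin{equation}\label{gen}
\ell(x)=\E\max_{0\le i\le d}x_iZ_i,\qquad Z_i\ge0,\quad \E Z_i=1,
\end{equation}
whatever the continuous margins may be \cite[chapter 6]{HF}.

\section{Tail dependence implied by the regression}

\subsection{General result}

For $0<\delta\le1$, consider the condition
\begin{equation}\label{crit}
\beta\,S_Y(u)\ \le\ \frac{\delta\,S_X(\delta u)+S_X(u/\delta)}{1+\delta}
\qquad\mbox{for all sufficiently small }u .
\end{equation}
It involves only $\beta$ and the two margins. It holds for $\delta=1$ and becomes more restrictive as $\delta$ decreases. Let $\delta^*$ be the infimum of the values of $\delta$ for which it holds. Under H0 alone, theorem \ref{T1} (appendix \ref{A1}) states that
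\begin{equation}\label{main1}
\bar\lambda\ge\delta^*\ \mbox{ for every admissible law},\qquad
\bar\lambda\le\frac{2\delta^*}{1+\delta^*}\ \mbox{ for some admissible law}.
\end{equation}
In particular, {\it tail independence is compatible with the regression if and only if (\ref{crit}) holds for every $\delta\in(0,1]$}. No regularity of the tails is required.

The condition has a simple meaning. On the worst fraction $u$ of market days, the stock must lose $\beta S_Y(u)$ on average. It can do so without often reaching its own level $u$ in two ways: by far larger losses on a few of these days, or by lesser losses on nearly all of them. The two terms on the right of (\ref{crit}) measure what these two strategies can supply.

\subsection{Rapidly varying margins}

Suppose that $\limsup_{u\to0}\beta S_Y(u)/S_X(u)<1$. If the tail of $X$ is rapidly varying, the second strategy suffices and $\delta^*=0$. If it is regularly varying with index $\alpha=1$, the first strategy suffices and again $\delta^*=0$ (corollary \ref{C1}). The regression thus fails to force tail dependence both for mild tails and for the wildest integrable power laws.

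The restriction on $\beta S_Y/S_X$ cannot be dropped. Let $Y+1$ be standard exponential, and let $X$ have the law of $Y+\epsilon$, where $\epsilon$ is an independent standard normal variable. Then $S_Y(u)=\log(1/u)$ and $S_X(u)=S_Y(u)+1/2+o(1)$. For $\beta=1$, the number $\delta^*$ solves $(1-\delta)\log(1/\delta)=(1+\delta)/2$, so that $\delta^*\simeq0.35$. No admissible law with these margins is tail independent. Hence the assertion in \cite[corollary 1]{MS} that a rapidly varying factor always gives $\lambda=0$ needs an additional hypothesis. For independent noise, the tail dependence created by an exponential factor is known \cite{KHG,EOW}.

\subsection{All the dependence structures for regularly varying margins}

We now turn to power laws, and assume:
\begin{itemize}
\item[H1:] $\bar F_Y$ is regularly varying with tail index $\alpha>1$, and $q_{X_i}(u)/q_Y(u)\to l_i\in(\beta_i,\infty)$ as $u\to0$.
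\item[H2:] As $x\to\infty$, the ratios $\Pr\{X_i<-x\}/\bar F_{X_i}(x)$ and $\Pr\{\beta_iY<-x\}/\bar F_{X_i}(x)$ have finite limits $b_i$ and $b_i'$, possibly zero.
\end{itemize}
The inequality $l_i\ge\beta_i$ already follows from H0. We write
\[
\alpha'=\frac{\alpha}{\alpha-1},\qquad r_i=\frac{\beta_i}{l_i}\in(0,1),\qquad
B_i=\begin{cases}b_i-b_i'&\mbox{if $D_i$ has no zero},\\ 0&\mbox{otherwise}.\end{cases}
\]
Thus $\lambda_i^{\rm ind}=r_i^\alpha$. The number $B_i\ge0$ measures the extreme gains of the stock that are free to occur during a market crash.

Under H0--H2, theorem \ref{T2} (appendix \ref{A2}) states that a function of the form (\ref{gen}) is the stable tail dependence function of an admissible law {\it if and only if}, for $i=1,\dots,d$,
\begin{equation}\label{main2}
r_i\ \le\ \E\big[Z_0^{1/\alpha'}Z_i^{1/\alpha}\big]\ \le\
r_i+B_i^{1/\alpha}\,\big(\E[Z_0;\,Z_i=0]\big)^{1/\alpha'} .
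\end{equation}
The margins are matched exactly, and not only in their tails.

In the usual parametric families the $Z_i$ are positive, and (\ref{main2}) becomes an equation for the parameter. For instance, the Gumbel model of \cite{LS} has $\ell(x_0,x_1)=(x_0^{1/\theta}+x_1^{1/\theta})^\theta$ with $0<\theta<1$. It corresponds to $Z_i=E_i^{-\theta}/\Gamma(1-\theta)$, with independent standard exponential $E_i$. It is compatible with the regression exactly when
\[
\Gamma(1-\theta/\alpha)\,\Gamma(1-\theta/\alpha')=r\,\Gamma(1-\theta).
\]

\subsection{Range of the coefficient of tail dependence}

Define an increasing bijection of $[0,1]$ by
\begin{equation}\label{Psi}
\Psi_\alpha(\lambda)=\max_{x,y\ge0,\ x+y=\lambda}
\Big[x^{1/\alpha}(1-y)^{1/\alpha'}+(1-x)^{1/\alpha}y^{1/\alpha'}\Big].
\end{equation}
Under H0--H2, the possible values of $\lambda$ fill exactly the interval $[\lambda_{\min},\lambda_{\max}]$ given by
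\begin{equation}\label{range}
\Psi_\alpha(\lambda_{\min})=r,\qquad
\lambda_{\max}=r+B^{1/\alpha}(1-\lambda_{\max})^{1/\alpha'}
\end{equation}
(corollary \ref{C2}). Since $\lambda_{\min}>0$, the existence of tail dependence does not rest on the independence of the noise. For $\alpha\ge2$ we have moreover
\begin{equation}\label{half}
\lambda_{\min}\ \ge\ 1-\sqrt{1-\lambda^{\rm ind}}\ >\ \lambda^{\rm ind}/2 ,
\end{equation}
and for $\alpha>2$ the ratio $\lambda_{\min}/\lambda^{\rm ind}$ tends to one as $r\to0$. On the other side, $\lambda_{\max}\ge(\lambda^{\rm ind})^{1/\alpha}$. With the tail indexes between 3 and 4 found in \cite{MS}, formula (\ref{ind}) is therefore close to the most favorable case allowed by the regression. For $\alpha<2$ the situation is different, since $\lambda_{\min}/\lambda^{\rm ind}\to0$ as $r\to0$.

Power laws also show that (\ref{main1}) is sharp. For $\alpha=2$ we have $\lambda_{\min}=2\delta^*/(1+\delta^*)$, whereas for $\alpha\ne2$ we have $\lambda_{\min}/\delta^*\to1$ as $r\to0$.

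\subsection{A limit to diversification}

Say that a set $I$ of stocks {\it crashes jointly} if $\Pr\{U_i<u\mbox{ for all }i\in I\}$ is not $o(u)$. Under (\ref{capm}), the stocks can avoid this to some extent by taking turns to fall with the market. Under H0 and H1, corollary \ref{C3} determines which patterns of joint crashes can be excluded. In particular, for an integer $m\ge1$, there is an admissible law under which no $m+1$ stocks crash jointly if and only if
\begin{equation}\label{div}
\sum_{i=1}^d\big(\lambda_i^{\rm ind}\big)^{1/(\alpha-1)}\le m .
\end{equation}
The numbers (\ref{ind}) thus keep a precise meaning when the noise is not independent.

\subsection{Exact bounds at a fixed probability level}

We return to general margins. Fix $u,s\in(0,1)$ and define
\begin{align*}
G_1(p)&=\inf_k\big\{pk+\E(X-k)_+-\E[(\beta Y-k)_+;\,V\ge u]\big\},\\
G_2(p)&=\inf_k\big\{pk+\E(X-k)_+-\E[(\beta Y-k)_+;\,V<u]\big\}.
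\end{align*}
These concave functions depend only on $\beta$, $u$ and the margins. Under H0, theorem \ref{T3} (appendix \ref{A3}) states that $C(u,s)=p$ for some admissible law if and only if
\begin{equation}\label{main3}
G_1(p)+G_2(s-p)\ \ge\ s\,S_X(s).
\end{equation}
This is the analogue of the Fr\'echet--Hoeffding bounds under the constraint (\ref{capm}). The law constructed depends on $(u,s)$, which is why the asymptotic results need separate proofs.

\section{Comparison with the published estimates}

The following table evaluates (\ref{range}) for $\alpha=3$. The value $B=1-r^3$ corresponds to symmetric tails, with $D>0$ everywhere.

\begin{center}
\begin{tabular}{lcccc}
\hline
$\lambda^{\rm ind}$ & 0.10 & 0.20 & 0.30 & 0.40\\
\hline
$\lambda_{\min}$ & 0.08 & 0.15 & 0.22 & 0.29\\
$\lambda_{\max}$ for $B=0$ & 0.46 & 0.58 & 0.67 & 0.74\\
$\lambda_{\max}$ for $B=1-r^3$ & 0.80 & 0.85 & 0.88 & 0.91\\
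\hline
\end{tabular}
\end{center}

We take the estimates in table 9 of \cite{MS} at face value. What follows is an illustration, not a statistical test. Over 1980--2000, the average of $\lambda^{\rm ind}$ for the twenty stocks is $0.20$. However, a fraction $0.34$ of their ten largest losses coincided with one of the ten largest losses of the index. This excess is attributed in \cite{MS} to an abnormal regime in October 1987. It lies well inside the range permitted by a constant beta, so it is not by itself evidence against (\ref{capm}). Over 1962--1979, the corresponding figures are $0.22$ and $0.12$. The second one is below the asymptotic range, and dropping independence does not explain it.

For the 1980--2000 estimates, the left side of (\ref{div}) is about $8.6$. With these parameters, some nine of the twenty stocks crash jointly under every admissible law.

\section{Concluding remarks}

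Under H0, whether the regression forces tail dependence is decided by the expected shortfalls of the stock and of the market. For the power laws of H1 it always does, and under H2 the inequalities (\ref{main2}) are the only constraints that it places on the extreme-value dependence structure.

The results also apply to temporal dependence, an application suggested at the end of \cite{MS}. When $X$ and $Y$ have the same law and $0<\beta<1$, the admissible laws are exactly the laws of two consecutive values of a stationary process with this margin and with $\E[X_{t+1}|X_t]=\beta X_t$. Indeed, each of them defines a stationary Markov chain. Under H1, one then has $r=\beta$.

One question remains open. For general margins, (\ref{main1}) determines exactly whether the smallest tail dependence is zero, but gives its value only within a factor of two.

\newpage
\appendix

\section{Proofs of the theorems}

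\subsection{Preliminaries}\label{tools}

For a finite measure $\mu$ on $\mathbb R$ with a finite first moment, let
\[
\Phi_\mu(k)=\int(x-k)_+\,\mu(dx),\qquad \Pi_\mu(k)=\int(k-x)_+\,\mu(dx).
\]
If $\mu$ and $\nu$ have the same mass and first moment, then $\Phi_\nu-\Phi_\mu=\Pi_\nu-\Pi_\mu$. We call this function the {\it gap} of $(\mu,\nu)$. It is continuous and tends to zero at $\pm\infty$. Besides Karamata's theorem and Potter's bounds \cite{BGT}, we use two published results.

\medskip\noindent
{\it Strassen's theorem} \cite{Strassen}. If $\mu$ and $\nu$ have the same mass and $\Phi_\mu\le\Phi_\nu$, there is a Markov kernel carrying $\mu$ to $\nu$ whose mean at $y$ is at least $y$, for $\mu$-almost every $y$. If the first moments agree, this mean equals $y$, and we speak of a martingale kernel.

\medskip\noindent
{\it Diagonal copulas} \cite{FN}. Let $A$ be nondecreasing and $1$-Lipschitz on $[0,1]$, with $0\le A(s)\le s/2$ and $A(1)=1/2$. Then $\min\{u,s,A(u)+A(s)\}$ is a copula.

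\medskip
From now on, $\mu$ is the law of $\beta Y$ and $\nu$ is the law of $X$, so that their gap is $D$. We note that
\begin{equation}\label{pos}
\beta S_Y(u)<S_X(u)\mbox{ for all small }u\quad\Longrightarrow\quad D(k)>0\mbox{ for all large }k .
\end{equation}
Indeed, with $u=\Pr\{\beta Y>k\}$, we have $\Phi_\mu(k)=u(\beta S_Y(u)-k)<u(S_X(u)-k)\le\Phi_\nu(k)$.

The first lemma shows that a rule defined only for market crashes can be completed to an admissible law.

\begin{lemma}\label{glue}
For $0<v<v_0$, let $Q_v$ be a law with mean $\beta q_Y(v)$, measurable in $v$. For $t\le v_0$, put $\nu_t=\int_0^tQ_v\,dv$ and $\mu_t=\Pr\{\beta Y\in\cdot\,,\,V<t\}$. Assume that $\nu_{v_0}\le\nu$ and that, for some real $L$,
\[
D>0\ \mbox{ on }[L,\infty),\qquad \Pi_{\nu_{v_0}}\le D\ \mbox{ on }(-\infty,L].
\]
Then, for all small $t>0$, the gap $D^t$ of $(\mu-\mu_t,\nu-\nu_t)$ is nonnegative. Hence there is an admissible law under which $X$ has the law $Q_v$ given $V=v<t$. If the support of $\nu-\nu_{v_0}$ is unbounded above, then $D^t>0$ on $[L,\infty)$.
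\end{lemma}

\noindent Proof: We have $D^t=D-\Pi_{\nu_t}+\Pi_{\mu_t}\ge D-\Pi_{\nu_t}$, which is nonnegative on $(-\infty,L]$. Let $k_0=\max\{L,\beta q_Y(v_0)\}$. On $[L,k_0]$, the function $D$ has a positive minimum, while $\Pi_{\nu_t}\le\Pi_{\nu_t}(k_0)\to0$ as $t\to0$. So $D^t>0$ there for small $t$. For $k\ge k_0$ we have $\Phi_{\mu-\mu_{v_0}}(k)=0$, and therefore
\[
D^t(k)=\Phi_{\nu-\nu_{v_0}}(k)+\big[\Phi_{\nu_{v_0}-\nu_t}(k)-\Phi_{\mu_{v_0}-\mu_t}(k)\big]\ \ge\ \Phi_{\nu-\nu_{v_0}}(k)
\]
by Jensen's inequality. On $\{V\ge t\}$ we use a martingale kernel from $\mu-\mu_t$ to $\nu-\nu_t$. $\square$

\subsection{General margins}\label{A1}

\subsubsection*{Statement}

\begin{theorem}\label{T1}
Assume H0 with $d=1$, and let $\delta^*$ be the infimum of the $\delta\in(0,1]$ that satisfy (\ref{crit}). Every admissible law has $\bar\lambda\ge\delta^*$, and some admissible law has $\bar\lambda\le2\delta^*/(1+\delta^*)$. In particular, a tail independent admissible law exists if and only if $\delta^*=0$.
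\end{theorem}

\subsubsection*{Proof}

For any joint law with the given margins,
\begin{equation}\label{hoef}
\E[X;\,V<u]=\int_0^1q_X(s)\,d_sC(u,s)=\int_{\mathbb R}\big[C(u,\bar F_X(x))-u\,1_{\{x<0\}}\big]\,dx .
\end{equation}
This expression increases with the function $C(u,\cdot)$. For an admissible law it equals $\beta uS_Y(u)$. For $u\le\delta$, let
\[
K_\delta(u,s)=\min\Big\{u,\ s,\ \frac{\delta(u+s)}{1+\delta}\Big\}
=\frac{\min\{s,\delta u\}+\min\{\delta s,u\}}{1+\delta}.
\]
With $K_\delta$ in place of $C$, the integral in (\ref{hoef}) is $u$ times the right side of (\ref{crit}). Since $K_\delta$ increases with $\delta$ and $C\le K_1$, condition (\ref{crit}) is monotone in $\delta$ and holds for $\delta=1$.

\medskip\noindent{\it Lower bound.}
Let an admissible law have $\bar\lambda<\delta<1$, and let $u$ be small. If $s\notin[\delta u,u/\delta]$, then $K_\delta(u,s)=\min\{u,s\}\ge C(u,s)$. If $s\in[\delta u,u/\delta]$, then
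\[
C(u,s)\le\delta\max\{u,s\}\le\frac{\delta(u+s)}{1+\delta}=K_\delta(u,s).
\]
By (\ref{hoef}), condition (\ref{crit}) holds for this $\delta$. Hence $\delta^*\le\bar\lambda$.

\medskip\noindent{\it A reference copula.}
For the upper bound we may assume $\delta^*<1$. Choose $1>\delta_1>\delta_2>\cdots\to\delta^*$. Choose $u_n$ strictly decreasing to zero, with $u_n\le\delta_n$, so that the inequality (\ref{crit}) for $\delta_n$ holds on $(0,u_n]$. Put
\[
a_0=\tfrac12,\qquad a_n=\frac{\delta_n}{1+\delta_n},\qquad a^*=\frac{\delta^*}{1+\delta^*},\qquad s_n=\delta_nu_{n+1},
\]
and
\[
A(s)=\max\Big\{a^*s,\ \ s-\tfrac12,\ \ \sup_{n\ge1}\big[a_ns_n+a_{n-1}(s-s_n)\big]\Big\}.
\]
The function $A$ is convex and satisfies the conditions for a diagonal copula. Also $A(s)\ge a_ns$ for $s\ge s_n$, so $A>0$ on $(0,1]$. Every affine function in the definition, except the first, is negative at zero. It follows that $A'(0+)=a^*$. Let
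\[
K(u,s)=\min\{u,s,A(u)+A(s)\}.
\]

For $u_{n+1}<u\le u_n$ and $s\ge\delta_nu$, we have $K(u,s)\ge K_{\delta_n}(u,s)$. In particular $K(u,s)=s$ at $s=\delta_nu$, and thus for all smaller $s$, because $K$ is a copula. So $K(u,\cdot)\ge K_{\delta_n}(u,\cdot)$. Let $(V',U')$ have the distribution function $K$, and let $m(v)=\E[q_X(U')\,|\,V'=v]$. By (\ref{hoef}) and (\ref{crit}),
\begin{equation}\label{major}
\int_0^u\beta q_Y(v)\,dv\le\int_0^um(v)\,dv\qquad(0<u\le u_1).
\end{equation}

\medskip\noindent{\it Restoring the regression.}
We have $K_{\delta_1}(u,s)<K_1(u,s)$ on an open interval of values of $s$, and $\bar F_X$ is continuous. So (\ref{hoef}) gives $\beta S_Y(u)<S_X(u)$ for small $u$. By (\ref{pos}), we can fix a compact interval $J$ with $\nu(J)>0$ and $D>0$ on $[L,\infty)$, where $L=\min J$. Fix $s_*$ with $q_X(s_*)>\max J$. Choose $v_0>0$ such that
\[
v_0\le\min\{u_1,A(s_*),\nu(J)\},\qquad \beta q_Y(v_0)>\max J .
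\]
Then $K(v_0,s_*)=v_0$, so $V'<v_0$ implies $q_X(U')>\max J$ almost surely.

Since $q_Y$ is decreasing, (\ref{major}) gives, for every $k$,
\[
\int_0^{v_0}(\beta q_Y-k)_+=\max_{0\le u\le v_0}\int_0^u(\beta q_Y-k)\le\int_0^{v_0}(m-k)_+ .
\]
Apply Strassen's theorem, and then draw $V'$ from its conditional law given $m(V')$ on $\{V'<v_0\}$. We obtain, on the event $\{V<v_0\}$, a variable $V'$ uniform on $(0,v_0)$ with $\E[m(V')\,|\,V]\ge\beta q_Y(V)$. Given $(V,V')$, draw $U'$ from its conditional law given $V'$ under $K$.

The variable $q_X(U')$ has conditional mean at least $\beta q_Y(V)$ given $V$. The law $\nu(\cdot\,|J)$ has a mean smaller than $\beta q_Y(V)$. We can therefore replace $q_X(U')$ by a draw from $\nu(\cdot\,|J)$, with a probability depending only on $V$, so that the conditional mean becomes exactly $\beta q_Y(V)$. This defines laws $Q_v$ for $v<v_0$.

To the right of $J$ we have $\nu_{v_0}\le\nu$, because $K$ is a copula. On $J$ the same holds because $v_0\le\nu(J)$. There is no mass to the left of $L$. Lemma \ref{glue} thus gives an admissible law that follows this rule for all small $V$.

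\medskip\noindent{\it Its tail dependence.}
Let $a^*<a<1/2$, and choose $\eta>0$ with $A'\le a$ on $(0,\eta)$. Let $s\le A(\eta)$. For $v\ge\eta$ we have $K(v,s)=s$. For $as/(1-a)<v<\eta$ we have $A(v)+A(s)\le a(v+s)<v$, so that $K(v,s)=\min\{s,A(v)+A(s)\}$. Hence, for almost every $v$,
\[
\Pr\{U'<s\,|\,V'=v\}=\partial_vK(v,s)\le a+(1-a)\,1_{\{v\le as/(1-a)\}} .
\]
Draws from $J$ do not exceed $q_X(s)$ when $s$ is small. Whatever the coupling of $V$ and $V'$, we then get
\[
C(s,s)\le\Pr\{V<s,\,U'<s\}\le as+(1-a)\frac{as}{1-a}=2as .
\]
Letting $a\downarrow a^*$ gives $\bar\lambda\le2a^*$. $\square$

\subsection{Regularly varying margins}\label{A2}

\subsubsection*{Statement}

\begin{theorem}\label{T2}
Assume H0, H1 and H2. A function $\ell$ of the form (\ref{gen}) is the stable tail dependence function of an admissible law if and only if (\ref{main2}) holds for $i=1,\dots,d$. If the left inequality of (\ref{main2}) is an equality for every $i$, such a law exists even without H2.
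\end{theorem}

\subsubsection*{Proof}

Let $W=(W_1,\dots,W_d)$ have the law of $(Z_1/Z_0,\dots,Z_d/Z_0)$ under the probability with density $Z_0$. Then
\begin{equation}\label{split}
\ell(x)=\E\max\{x_0,x_1W_1,\dots,x_dW_d\}+\E\big[\max_{i\ge1}x_iZ_i;\,Z_0=0\big].
\end{equation}
Put
\[
e_i=1-\E W_i=\E[Z_i;\,Z_0=0],\qquad \pi_i=\Pr\{W_i=0\},\qquad \rho_i=\E W_i^{1/\alpha}-r_i .
\]
Condition (\ref{main2}) then reads
\begin{equation}\label{cond}
0\le\rho_i\le B_i^{1/\alpha}\pi_i^{1/\alpha'} .
\end{equation}

For one stock, let $R_u(x,y)=C(ux,uy)/u$. If an admissible law has the function $\ell$, then $R_u(x,y)\to\E\min\{x,yW\}$. Necessity therefore follows from the next lemma, which we shall also use when this limit does not exist.

\begin{lemma}\label{nec}
Assume H0--H2, and consider one stock under any admissible law. The averages $N^{-1}\int_N^{2N}R_{e^{-t}}\,dt$ converge, along a sequence $N\to\infty$, to a function $R(x,y)=\E\min\{x,yW\}$. Here $W\ge0$ satisfies $\E W\le1$ and (\ref{cond}), and its law is determined by $R$.
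\end{lemma}

\noindent Proof: Each $R_u$ is nondecreasing, $2$-increasing, $1$-Lipschitz in each variable, and lies between $0$ and $\min\{x,y\}$. By the Arzel\`a--Ascoli theorem, the averages have a limit point $R$ with the same properties. Since $R_u(cx,cy)=cR_{cu}(x,y)$, the function $R$ is homogeneous of degree one.

Homogeneity and the $2$-increasing property show that the slope of $R(1,\cdot)$ over $[cy,cy']$ is nonincreasing in $c$. Thus $R(1,\cdot)$ is concave. Being also nondecreasing and at most $\min\{1,y\}$, it equals $\E\min\{1,yW\}$ for a unique law of $W\ge0$, and $\E W\le1$. In particular,
\[
\int_0^\infty R(1,\tau^{-\alpha})\,d\tau=\alpha'\,\E W^{1/\alpha},\qquad R(1,\infty)=1-\pi .
\]

We now argue as in \cite{CEHZ}. Substitute $x=\tau q_X(u)$ in $\E[X_+;V<u]=\int_0^\infty C(u,\bar F_X(x))\,dx$. Potter's bounds and the Lipschitz property give
\[
\frac{\E[X_+;V<u]}{uq_X(u)}=\int_0^\infty R_u(1,\tau^{-\alpha})\,d\tau+o(1).
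\]
By (\ref{capm}) and Karamata's theorem, $\E[X;V<u]\sim\alpha'r\,uq_X(u)$.

It remains to bound the negative part $X_-$. Fix $z,y>0$ and put $x=zq_X(u)$. For small $u$,
\[
\E[X_-;V<u]\le xu\,(1-R_u(1,y))+\E[(-x-X)_+;V<u].
\]
By Jensen's inequality on $\{V\ge u\}$, the last term is at most
\[
\Pi_\nu(-x)-\Pi_\mu(-x)=(b-b'+o(1))\,\frac{x\bar F_X(x)}{\alpha-1}.
\]
If $D(k_0)=0$ for some $k_0$, the equality case of Jensen's inequality gives $X\ge k_0$ on $\{\beta Y>k_0\}$, and this term vanishes for small $u$. In both cases,
\[
-o(1)\le\int_0^\infty R_u(1,\tau^{-\alpha})\,d\tau-\alpha'r
\le z\,(1-R_u(1,y))+\frac{Bz^{1-\alpha}}{\alpha-1}+o(1).
\]
These inequalities are linear in $R_u$, and pass to $R$ by dominated convergence. Letting $y\to\infty$, we find $0\le\alpha'\rho\le z\pi+Bz^{1-\alpha}/(\alpha-1)$. The infimum of the right side over $z$ is $\alpha'B^{1/\alpha}\pi^{1/\alpha'}$. $\square$

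\medskip
Conversely, assume (\ref{cond}). We build the joint law as a sum of three measures, on each of which $X_i$ has conditional mean $\beta_iY$. The first two produce the two terms of (\ref{split}), and the third completes the margins.

Since $r_i<1$, (\ref{pos}) shows that $D_i(k)>0$ for large $k$. All the variables are unbounded above. We can therefore choose, in this order, compact intervals $J_i^-$, $I$ and $J_i^+$ in $(0,\infty)$ such that:
\begin{itemize}
\item[-] $J_i^-$ lies strictly to the left of $\beta_iI$, and $J_i^+$ strictly to its right;
\item[-] $\nu_i(J_i^\pm)>0$ and $\Pr\{Y\in I\}>0$, where $\nu_i$ is the law of $X_i$;
\item[-] $D_i>0$ on $[\min J_i^-,\infty)$.
\end{itemize}
Fix $s_*$ with $q_{X_i}(s_*)>\max J_i^+$ for all $i$.

\medskip\noindent{\it Step 1: market crashes.}
Given a small value $V=v$, draw the vector $W$. For each stock, omitting its index, define a provisional value
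\[
X^\circ=\begin{cases}
q_X(v/W)&\mbox{if }W>v/s_*,\\
q_X(1-cv)&\mbox{if $W=0$ and $\rho>0$, where }c=b\,(\pi/\rho)^\alpha,\\
\mbox{a draw from }\nu(\cdot\,|J^-)&\mbox{otherwise}.
\end{cases}
\]
If $\rho>0$, then (\ref{cond}) gives $\pi>0$ and $b\ge B>0$, and H2 gives $q_X(1-cv)\sim-(\rho/\pi)q_X(v)$. In the first case of the definition, Potter's bounds give $0<X^\circ\le2\max\{1,W\}\,q_X(v)$ for small $v$. By dominated convergence, the conditional mean $m(v)$ of $X^\circ$ satisfies
\[
m(v)/q_X(v)\to\E W^{1/\alpha}-\rho=r=\lim_{v\to0}\beta q_Y(v)/q_X(v).
\]

To make the regression exact, choose a nondecreasing function $\kappa:(0,\infty)\to(0,1/2]$, slowly varying at zero, with $\kappa(0+)=0$. We require, for every stock,
\begin{equation}\label{k1}
\frac{m(v)-\beta q_Y(v)}{q_X(v)}=o(\kappa(v))\qquad(v\to0),
\end{equation}
and, for every stock with $\rho>0$,
\begin{equation}\label{k2}
\frac{D(-x)}{\Pi_\nu(-x)}-\frac Bb=o\big(\kappa(F_X(-x))\big)\qquad(x\to\infty).
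\end{equation}
The left sides tend to zero. It therefore suffices to take $\kappa=1/(j+1)$ on $(t_{j+1},t_j]$ for $j\ge1$, and $\kappa=1/2$ above $t_1$, where $t_j$ decreases to zero fast enough.

Fix $w\in(r^\alpha,1)$. With probability $1-\kappa(v)$, set $X=X^\circ$. With probability $\kappa(v)$, draw $X$ from the mixture of $\nu(\cdot\,|J^-)$ and the point mass at $q_X(v/w)$ whose mean is
\[
\beta q_Y(v)+\frac{1-\kappa(v)}{\kappa(v)}\big(\beta q_Y(v)-m(v)\big)=(r+o(1))\,q_X(v).
\]
Such a mixture exists for small $v$, because $0<r<w^{1/\alpha}$. The resulting law $Q_v$ has mean $\beta q_Y(v)$.

\medskip\noindent{\it Step 2: the margins are not exceeded.}
We check the hypotheses of lemma \ref{glue} for small $v_0$. At the point $q_X(s)$, with $s<s_*$, the density $h(s)$ of $\nu_{v_0}$ with respect to $\nu$ satisfies
\[
h(s)\le\E\big[W(1-\kappa(sW));\,sW<v_0\big]+w\,\kappa(sw)\,1_{\{sw<v_0\}} .
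\]
By slow variation and Fatou's lemma, $\E[W\kappa(sW)]\ge(\E W-o(1))\kappa(s)$ as $s\to0$. Since $\E W\le1$, we obtain
\[
h(s)\le1-(1-w-o(1))\,\kappa(s)<1\qquad(s<s_0),
\]
where $s_0<s_*$ does not depend on $v_0$. For $s\ge s_0$ and $v_0<ws_0$, we have $h(s)\le v_0/s_0<1$. On $J^-$ we have $\nu_{v_0}\le\nu/2$ as soon as $v_0\le\nu(J^-)/2$. If $\rho=0$ there is no other mass, and we take $L=\min J^-$. Assumption H2 is not used in this case.

If $\rho>0$, there is also mass at the negative points $q_X(1-\tau)$, $\tau<cv_0$. Its density with respect to $\nu$ is $(\pi/c)(1-\kappa(\tau/c))$, and (\ref{cond}) gives
\[
\pi/c=\rho^\alpha\pi^{1-\alpha}/b\le B/b\le1 .
\]
So $\nu_{v_0}\le\nu$ again. Let $x$ be large and $t=F_X(-x)$. Then
\[
\Pi_{\nu_{v_0}}(-x)\le\frac Bb\Big[\Pi_\nu(-x)-\int_0^t\kappa(\tau/c)\,\big(-x-q_X(1-\tau)\big)\,d\tau\Big].
\]
The integrand is nonnegative, and on $[t/4,t/2]$ it is at least $(2^{1/\alpha}-1-o(1))\,\kappa(t)\,x$. Moreover $\Pi_\nu(-x)\sim tx/(\alpha-1)$. Hence there is a constant $c'>0$ such that, for all $x$ beyond some $x_0>0$,
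\[
\Pi_{\nu_{v_0}}(-x)\le\frac Bb\,(1-c'\kappa(t))\,\Pi_\nu(-x)\le D(-x).
\]
The last inequality follows from (\ref{k2}). Since $B>0$, the function $D$ has no zero, and we take $L=-x_0$.

Apply lemma \ref{glue} to all the stocks, with the same small value $t=v_1$, chosen so that $q_Y(v_1)>\max I$. Our first measure is the joint rule of step 1 on $\{V<v_1\}$. Let $(\tilde\mu_i,\tilde\nu_i)$ be what remains of the laws of $\beta_iY$ and $X_i$. Their gap $\tilde D_i$ is nonnegative, and it is positive on $[\min J_i^-,\infty)$ because $h<1$. Also $\tilde\nu_i\ge\nu_i/2$ on $J_i^\pm$, the support of $\tilde\nu_i$ is unbounded above, and $\tilde\mu_i$ has no mass above $k_i=\beta_iq_Y(v_1)$.

For small $u$, the provisional value $X_i^\circ$ exceeds $q_{X_i}(ux_i)$ exactly when $V<ux_iW_i$. The corrections can affect these events only if $V<uM$, where $M=\max_{i\ge1}x_i\max\{1,W_i\}$. They do so with probability at most $d\cdot\E\int_0^{uM}\kappa(v)\,dv=o(u)$. The first measure therefore contributes the first term of (\ref{split}). In particular,
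\begin{equation}\label{left}
\tilde\nu_i\big((q_{X_i}(u),\infty)\big)=(e_i+o(1))\,u .
\end{equation}

\medskip\noindent{\it Step 3: crashes without the market.}
Choose $\eta>0$ so small that, for all $i$,
\[
\eta\le\Pr\{Y\in I\},\qquad \eta\le\nu_i(J_i^\pm)/2,\qquad
\eta k_i\le\min_{[\min J_i^-,\,k_i]}\tilde D_i .
\]
The second measure has mass $\eta$. Under its normalized version, $Y$ has its law conditioned on $I$, a variable $\omega$ is uniform on $(0,\eta)$, the vector $Z$ is as in (\ref{gen}), and these three are independent. Put $T_i=e_i\omega/Z_i$ if $Z_0=0<Z_i$, and $T_i=\infty$ otherwise. By the definition of $e_i$, the image of the second measure under $T_i$ has Lebesgue density at most one on $(0,\infty)$.

Let $\tilde q_i(t)$ be the smallest point above which $\tilde\nu_i$ has mass $t$. For a small $t_0>0$, set $X_i=\tilde q_i(T_i)$ if $T_i<t_0$. This event is independent of $Y$. Its probability and its contribution to the mean of $X_i$ tend to zero with $t_0$. On the complementary event, draw $X_i$ from a mixture of $\nu_i(\cdot\,|J_i^-)$ and $\nu_i(\cdot\,|J_i^+)$. For small $t_0$, the weights can be chosen as functions of $Y$ so that $X_i$ has conditional mean $\beta_iY$.

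Take also $\tilde q_i(t_0)>\max J_i^+$. The image $\nu_i^\circ$ of the second measure under $X_i$ then satisfies $\nu_i^\circ\le\tilde\nu_i$. By (\ref{left}), for small $u$, the value $X_i$ exceeds $q_{X_i}(ux_i)$ exactly when $Z_0=0$ and $\omega<(1+o(1))ux_iZ_i$, where the $o(1)$ is not random. By dominated convergence, this measure contributes the second term of (\ref{split}).

\medskip\noindent{\it Step 4: completion.}
After the second measure is removed, the gap for stock $i$ is at least $\tilde D_i-\Pi_{\nu_i^\circ}$. The function $\Pi_{\nu_i^\circ}$ vanishes to the left of $J_i^-$ and is at most $\eta k_i$ up to $k_i$. So the gap is nonnegative on $(-\infty,k_i]$. It is nonnegative beyond $k_i$ as well, since no mass of $\beta_iY$ remains there.

Strassen's theorem gives a martingale kernel for each stock. We apply these kernels, independently given $Y$, to what remains of the law of $Y$. This is the third measure, and the sum of the three is an admissible law.

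The first two measures already account for $(\E W_i+e_i+o(1))ux_i=(1+o(1))ux_i$ of the probability $\Pr\{U_i<ux_i\}=ux_i$, and for the whole event $\{V<ux_0\}$. The third one thus contributes only $o(u)$, and the stable tail dependence function is (\ref{split}). $\square$

\subsection{A fixed level}\label{A3}

\subsubsection*{Statement}

\begin{theorem}\label{T3}
Assume H0 with $d=1$, and fix $u,s\in(0,1)$. A real number $p$ equals $C(u,s)$ for some admissible law if and only if (\ref{main3}) holds.
\end{theorem}

\subsubsection*{Proof}

Suppose that $C(u,s)=p$. By Jensen's inequality on $\{V\ge u\}$, for every $k$,
\[
\E[X;V<u,U<s]-pk\le\E[(X-k)_+;V<u]\le\E(X-k)_+-\E[(\beta Y-k)_+;V\ge u].
\]
So $\E[X;V<u,U<s]\le G_1(p)$. In the same way, $\E[X;V\ge u,U<s]\le G_2(s-p)$. The sum of these two inequalities is (\ref{main3}).

Conversely, choose $g_1\le G_1(p)$ and $g_2\le G_2(s-p)$ with $g_1+g_2=sS_X(s)$. Put $L_1(k)=g_1-pk$ and $L_2(k)=g_2-(s-p)k$. Let $\mu^1$ and $\mu^2$ be the parts of $\mu$ that correspond to $V<u$ and $V\ge u$. The four functions
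\[
\Phi_{\mu^1}+\Phi_{\mu^2},\qquad L_1+\Phi_{\mu^2},\qquad \Phi_{\mu^1}+L_2,\qquad L_1+L_2
\]
are at most $\Phi_\nu$, and the last one equals $\Phi_\nu$ at $q_X(s)$.

The convex functions $f_j=\max\{\Phi_{\mu^j},L_j\}$ thus satisfy $f_1+f_2\le\Phi_\nu$ and $0\le f_j-\Phi_{\mu^j}\le D$. Since $D$ vanishes at $\pm\infty$, the measure $\sigma^j=f_j''$ has the same mass and first moment as $\mu^j$, and $f_j=\Phi_{\sigma^j}$. Use Strassen's theorem to carry each $\mu^j$ to $\sigma^j$, and then $\sigma^1+\sigma^2$ to $\nu$. The composition defines an admissible law.

Let $\nu^j$ be the final image of $\mu^j$. We have $\Phi_{\nu^j}\ge f_j\ge L_j$ and $\Phi_{\nu^1}+\Phi_{\nu^2}=\Phi_\nu$. Hence $L_1$ touches $\Phi_{\nu^1}$ from below at $q_X(s)$. The measure $\nu^1\le\nu$ has no atoms, so $\Phi_{\nu^1}$ is differentiable. Equating the slopes gives $C(u,s)=\nu^1((q_X(s),\infty))=p$. $\square$

\section{Proofs of the corollaries}

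\subsection{First corollary}

\begin{corollary}\label{C1}
Assume H0 with $d=1$, and $\limsup_{u\to0}\beta S_Y(u)/S_X(u)<1$. If $\bar F_X$ is rapidly varying, or regularly varying with tail index one, then a tail independent admissible law exists.
\end{corollary}

\noindent Proof: In the first case $q_X$, and hence $S_X$, is slowly varying at zero. In the second case $uS_X(u)$ is slowly varying. In both cases, the right side of (\ref{crit}) is equivalent to $S_X(u)$ for every $\delta$. So $\delta^*=0$, and theorem \ref{T1} applies. $\square$

\subsection{Second corollary}

\begin{corollary}\label{C2}
Assume H0--H2 with $d=1$, and define $\lambda_{\min}$ and $\lambda_{\max}$ by (\ref{range}).
\begin{itemize}
\item[(i)] Every admissible law has $\bar\lambda\ge\lambda_{\min}$ and $\liminf_{u\to0}\lambda(u)\le\lambda_{\max}$. Every number in $[\lambda_{\min},\lambda_{\max}]$ is the coefficient of tail dependence of an admissible law.
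\item[(ii)] For $\alpha=2$, we have $\lambda_{\min}=1-\sqrt{1-r^2}=2\delta^*/(1+\delta^*)$. For $\alpha\ge2$, (\ref{half}) holds.
\item[(iii)] For fixed $\alpha\ne2$, we have $\lambda_{\min}\sim\delta^*\sim r^{\max\{\alpha,\alpha'\}}$ as $r\to0$.
\end{itemize}
\end{corollary}

\noindent Proof: The bracket in (\ref{Psi}) is continuous and concave in $(x,y)$. By H\"older's inequality it is at most one, with equality exactly when $x+y=1$. So $\Psi_\alpha$ is continuous and concave, vanishes at $0$, and attains its maximum $1$ only at $1$. It is therefore strictly increasing.

(i) Any $W\ge0$ with $\E W\le1$ comes from a pair $(Z_0,Z_1)$: take $(2,2W)$ and $(0,2-2\E W)$ with probability $1/2$ each. By lemma \ref{nec} and theorem \ref{T2}, it suffices to find the range of $\lambda=\E\min\{1,W\}$ under the constraints $\E W\le1$ and (\ref{cond}). These constraints define a convex set of laws, so the range is an interval.

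For its lower end we use the reduction to two points that is classical for inequalities between divergences \cite{HV}. Let $x=\E[W;W\le1]$ and $y=\Pr\{W>1\}$, so that $x+y=\lambda$. H\"older's inequality on each of these two events gives
\begin{equation}\label{hold}
r\le\E W^{1/\alpha}\le x^{1/\alpha}(1-y)^{1/\alpha'}+(1-x)^{1/\alpha}y^{1/\alpha'}\le\Psi_\alpha(\lambda).
\end{equation}
To obtain equality, take a maximizer $(x,y)$ in (\ref{Psi}) for $\lambda_{\min}$. Let $W=x/(1-y)$ with probability $1-y$ and, if $y>0$, let $W=(1-x)/y$ with probability $y$.

For the upper end, we have $\lambda\le\E W^{1/\alpha}$ and $\pi\le1-\lambda$. So (\ref{cond}) gives $\lambda\le r+B^{1/\alpha}(1-\lambda)^{1/\alpha'}$, that is, $\lambda\le\lambda_{\max}$. Equality holds when $W\in\{0,1\}$ has mean $\lambda_{\max}$.

(ii) By regular variation, $\delta^*$ is the solution of
\begin{equation}\label{dstar}
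\frac{\delta^{1/\alpha}+\delta^{1/\alpha'}}{1+\delta}=r .
\end{equation}
The left side equals $\cosh((\frac12-\frac1\alpha)\log\delta)/\cosh(\frac12\log\delta)$, and increases strictly from $0$ to $1$ on $(0,1]$. For $\alpha=2$, symmetry and concavity give $x=y$ in (\ref{Psi}), so that $\Psi_2(\lambda)=\sqrt{\lambda(2-\lambda)}$. Together with (\ref{dstar}), this proves the first assertion.

For $\alpha\ge2$, Jensen's inequality and the upper bound in (\ref{hold}) with exponent $2$ give
\[
r^\alpha\le(\E W^{1/\alpha})^\alpha\le(\E W^{1/2})^2\le\lambda(2-\lambda).
\]
This proves (\ref{half}).

(iii) We have $\max\{\lambda^{1/\alpha},\lambda^{1/\alpha'}\}\le\Psi_\alpha(\lambda)\le\lambda^{1/\alpha}+\lambda^{1/\alpha'}$. When $\alpha\ne2$, one of the two powers dominates near zero, both here and in (\ref{dstar}). $\square$

\medskip
All the values $\alpha>1$ and $0<r<1$ occur: give $X$ and $Y$ the same Student law with $\alpha$ degrees of freedom, and take $\beta=r$.

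\subsection{Third corollary}

\begin{corollary}\label{C3}
Assume H0 and H1. Let $\cal K$ be a family of subsets of $\{1,\dots,d\}$ that contains the singletons and is closed under taking subsets. Let $\cal P$ be the convex hull of the indicator vectors of its members. There is an admissible law under which no set outside $\cal K$ crashes jointly if and only if
\[
(r_1^{\alpha'},\dots,r_d^{\alpha'})\in{\cal P}.
\]
When $\cal K$ consists of the sets with at most $m$ elements, this is condition (\ref{div}).
\end{corollary}

\noindent Proof: If the vector belongs to $\cal P$, there is a random set $N\in\cal K$ with $\Pr\{i\in N\}=r_i^{\alpha'}$. Put $Z_0=1$ and $Z_i=r_i^{-\alpha'}1_{\{i\in N\}}$. Then $\E Z_i=1$ and $\E Z_i^{1/\alpha}=r_i$, so theorem \ref{T2} provides an admissible law. By inclusion and exclusion,
\[
u^{-1}\Pr\{U_i<u\mbox{ for all }i\in I\}\to\E\min_{i\in I}Z_i,
\]
which is zero for $I\notin\cal K$.

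Conversely, consider an admissible law under which no set outside $\cal K$ crashes jointly. Fix $y>0$, and put $N=\{i\ge1:U_i<uy\}$ and $p_i(u)=\Pr\{i\in N\,|\,V<u\}$. We have $\Pr\{N\notin{\cal K}\}=o(u)$, so every limit point $p$ of $p(u)$ as $u\to0$ belongs to $\cal P$. For small $u$, separating the cases $i\in N$ and $i\notin N$ gives
\[
\beta_iuS_Y(u)=\E[X_i;V<u]\le\int_0^{up_i(u)}q_{X_i}(s)\,ds+u\,q_{X_i}(uy).
\]
Divide by $\alpha'uq_{X_i}(u)$ and use Karamata's theorem. In the limit,
\[
r_i\le p_i^{1/\alpha'}+y^{-1/\alpha}/\alpha'.
\]
Let $y\to\infty$. By compactness, some $p\in\cal P$ satisfies $p_i\ge r_i^{\alpha'}$ for all $i$. Since $\cal K$ is closed under taking subsets, $\cal P$ contains every nonnegative vector below $p$, and in particular the required one.

For the sets with at most $m$ elements, ${\cal P}=\{p\in[0,1]^d:\sum_ip_i\le m\}$. Finally, $r_i^{\alpha'}=(\lambda_i^{\rm ind})^{1/(\alpha-1)}$. $\square$

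\end{document}
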